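# A Short Proof of the Open-Loop Stackelberg Recursion for Affine-Quadratic Games with Many Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hungerländer gave a recursion for the open-loop Stackelberg solution of a finite-horizon, discrete-time affine-quadratic game with one leader and any number of followers. He assumed positive semidefinite state weights, positive definite weights on each player's own control, and two invertibility conditions per stage. Under these assumptions we prove that the recursion, with one misprint corrected, yields the unique solution whenever the leader's cost is bounded below on the followers' equilibria. This proviso is missing from the original statement and is necessary. If the followers' reaction is not unique, the leader is taken to select it. The proof uses only Lagrange's rule for affine constraints and the chain rule.

## 1 Introduction

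Open-loop Stackelberg games describe situations in which one agent commits to a plan and the others react to it, as when a government announces a policy path or a dominant firm announces its output. For affine-quadratic games with several followers, Hungerländer (2008, Theorem 10, Subsection 4.2.4) [6] computes the solution by one backward and one forward pass; see also Hungerländer and Neck (2011) [7]. This "one-induction" theorem is the result of [6] that we regard as the main one and prove here.

The argument in [6] introduces costates for the followers and then adjoint variables for the leader's problem. It decouples the resulting boundary value problem by an affine ansatz. Statement and proof take up pp. 120–146 and rest on optimality conditions whose derivation is left to the literature.

This paper has three aims:

- to prove the theorem without the minimum principle, costates or a boundary value problem (Subsections 3.1 and 3.2);
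- to correct its statement, which contains a misprint and lacks the necessary condition that the leader's cost be bounded below on the followers' equilibria (Proposition 1 and Remark 2);
- to show that for one follower and positive semidefinite cross weights the linear-quadratic case needs no invertibility assumption (Subsection 3.3).

The idea is to give each follower a trial deviation and to add its first-order effect on his cost to the leader's cost. The sum is a Lagrangian for the leader's problem. It is also a stage-additive cost for a system that runs only forward in time, so its variables can be eliminated one stage at a time.

The closest method is the recursive saddle-point method of Marcet and Marimon (2019) [8], worked out for linear-quadratic policy problems by Svensson (2023, Section 2.3) [10]. Treating a Lagrangian recursively, with accumulated multipliers as additional states, is their idea. Here the constraints are written so that the Lagrangian is recursive from the outset, and stationary points take the place of saddle points.

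## 2 Basic Definitions and Basic Insights

### 2.1 Game structure

We first fix the class of games. Player 1 is the leader, $F=\{2,\dots,n\}$ is the set of followers, and $k=1,\dots,T$ are the stages. A prime denotes transposition, and $Q[x]=x'Qx$.

**Definition 1.** In an *affine-quadratic game with open-loop information pattern*, the initial state $x_0\in\mathbb R^p$ is given. Player $i$ chooses a sequence $u^i=(u_1^i,\dots,u_T^i)$ in $\mathbb R^{m_i}$. The profile $u=(u^1,\dots,u^n)$ determines states and costs by

$$x_k=A_kx_{k-1}+\sum_{j=1}^nB_k^ju_k^j+s_k, \tag{1}$$

$$J^i(u)=\frac12\sum_{k=1}^T\Big(Q_k^i[x_k-\tilde x_k^i]+\sum_{j=1}^nR_k^{ij}[u_k^j-\tilde u_k^{ij}]\Big). \tag{2}$$

The matrices $Q_k^i$ and $R_k^{ij}$ are symmetric, and $\tilde x_k^i$ and $\tilde u_k^{ij}$ are fixed targets.

### 2.2 Solution concept

The followers play a Nash game among themselves once the leader has announced $u^1$.

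**Definition 2.** Let $\Omega$ be the set of profiles at which no follower $i$ can lower $J^i$ by changing $u^i$ alone. An *open-loop Stackelberg solution* is a minimizer of $J^1$ on $\Omega$.

Definitions 6–8 of [6] presuppose that the followers have exactly one joint reaction to every $u^1$. In that case $\Omega$ is the graph of the reaction map, and the two notions agree. Definition 2 also makes sense without this presupposition, as the usual optimistic solution concept.

### 2.3 Some results about quadratic functions

Two standard facts are needed. A function is called *quadratic* if it is a polynomial of degree at most two. A point is *stationary* if the gradient vanishes there.

**Lemma 1.** Let $G$ be affine, and let $J$ be quadratic and bounded below on $\Omega=G^{-1}(0)$. Then $u$ minimizes $J$ on $\Omega$ if and only if $(u,\nu)$ is stationary for $J(u)+\nu'G(u)$ for some $\nu$.

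**Proof.** Let $G_0$ be the linear part of $G$. Stationarity means that $u\in\Omega$ and $\nabla J(u)=-G_0'\nu$. Let $u\in\Omega$. Since $\operatorname{im}G_0'=(\ker G_0)^\perp$, such a $\nu$ exists exactly when $J$ has derivative zero at $u$ along every line in $\Omega$ through $u$. On such a line $J$ is quadratic and bounded below, so its derivative vanishes exactly at its minimizers. ∎

**Lemma 2.** Let $f(w,v)$ be quadratic. Suppose that $\nabla_vf(w,v)=0$ holds exactly when $v=\gamma(w)$, where $\gamma$ is affine. Then $\bar f(w)=f(w,\gamma(w))$ is quadratic and

$$\nabla\bar f(w)=(\nabla_wf)(w,\gamma(w)).$$

Consequently $(w,v)$ is stationary for $f$ if and only if $v=\gamma(w)$ and $w$ is stationary for $\bar f$.

**Proof.** In the chain rule for $\nabla\bar f$, the term containing $\nabla_vf$ vanishes. ∎

## 3 Open-Loop Stackelberg Equilibrium Solutions

We describe the solutions through the stationary points of one function and then compute these points. The case of one follower comes last.

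### 3.1 Optimality conditions

Treating the game as a static one in the whole control sequences goes back, for two players, to Simaan and Cruz (1973) [9] and, in discrete time, to Hämäläinen (1978) [5]. Two-player treatments based on costates include Doležal (1978) [2], Başar and Olsder (1999, pp. 371–372) [1], Freiling et al. (1999) [3] and Xu et al. (2015) [11]. The expansion of a follower's cost used below is standard; it appears, for example, in Ghosh and Reddy (2026, eq. (12)) [4].

If follower $i$ replaces $u^i$ by $u^i+\nu^i$, the state $x_k$ becomes $x_k+\mu_k^i$, where

$$\mu_k^i=A_k\mu_{k-1}^i+B_k^i\nu_k^i,\qquad \mu_0^i=0. \tag{3}$$

Omitting a player index means stacking over that index. Put $z_k=(x_k,\mu_k)$ and $v_k=(u_k,\nu_k)$. Then (1) and (3) form a system with state $z_k$, control $v_k$ and initial state $z_0=(x_0,0)$. Define

$$\begin{aligned}
c_k(z_k)&=\tfrac12Q_k^1[x_k-\tilde x_k^1]+\sum_{i\in F}\mu_k^{i\prime}Q_k^i(x_k-\tilde x_k^i),\\
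r_k(v_k)&=\tfrac12\sum_{j=1}^nR_k^{1j}[u_k^j-\tilde u_k^{1j}]+\sum_{i\in F}\nu_k^{i\prime}R_k^{ii}(u_k^i-\tilde u_k^{ii}),
\end{aligned} \tag{4}$$

$$\mathcal L(v_1,\dots,v_T)=\sum_{k=1}^T\big(c_k(z_k)+r_k(v_k)\big). \tag{5}$$

**Theorem 1.** Suppose that

- $Q_k^i\ge0$ and $R_k^{ii}>0$ for all $i$ and $k$;
- $J^1$ is bounded below on $\Omega$.

Then $u$ is an open-loop Stackelberg solution if and only if $(u,\nu)$ is stationary for $\mathcal L$ for some $\nu$.

**Proof.** The deviation $\nu^i$ changes $J^i$ by

$$\Delta^i(u,\nu^i)+\frac12\sum_k\big(Q_k^i[\mu_k^i]+R_k^{ii}[\nu_k^i]\big),$$

where

$$\Delta^i(u,\nu^i)=\sum_k\big(\mu_k^{i\prime}Q_k^i(x_k-\tilde x_k^i)+\nu_k^{i\prime}R_k^{ii}(u_k^i-\tilde u_k^{ii})\big).$$

The term $\Delta^i$ is linear in $\nu^i$, and the remainder is a nonnegative quadratic form in $\nu^i$. Hence $u\in\Omega$ if and only if $\Delta^i(u,\cdot)=0$ for every $i\in F$.

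Each $\Delta^i$ is affine in $u$. Therefore $\sum_{i\in F}\Delta^i=\nu'G(u)$ for an affine map $G$, and $\Omega=G^{-1}(0)$. By (2) and (4), $\mathcal L=J^1(u)+\nu'G(u)$, so Lemma 1 applies. ∎

### 3.2 Results for one leader and arbitrarily many followers

Theorem 2 is the corrected Theorem 10 of [6]. We state its recursion for affine maps, whereas [6] lists their coefficients separately. Proposition 1 translates between the two notations.

Put

$$\hat A_k=\operatorname{diag}(A_k)_{i\in F},\qquad \hat B_k=\operatorname{diag}(B_k^i)_{i\in F},\qquad \hat R_k=\operatorname{diag}(R_k^{ii})_{i\in F}.$$

The gradient of a function of $z=(x,\mu^2,\dots,\mu^n)$ has $n$ blocks. Those of $q_k=\nabla c_k$ are

$$q_k^1(z)=Q_k^1(x-\tilde x_k^1)+\sum_{j\in F}Q_k^j\mu^j,\qquad q_k^i(z)=Q_k^i(x-\tilde x_k^i)\quad(i\in F). \tag{6}$$

We set $c_0=0$ and $q_0=0$. The symbol $\partial$ denotes a Jacobian matrix, which is constant for an affine map.

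**Theorem 2.** Suppose that

- $Q_k^i\ge0$ and $R_k^{ii}>0$ for all $i$ and $k$;
- the matrices $D_k$ in (10) and $E_k$ in (12) are invertible for all $k$;
- $J^1$ is bounded below on $\Omega$, as it is when $R_k^{1j}\ge0$ for all $j$ and $k$.

Then the game has exactly one open-loop Stackelberg solution. It is generated from $z_0=(x_0,0)$ by

$$u_k^i=P_k^i(z_{k-1}),\qquad z_k=\big(\Phi_k(z_{k-1}),\Psi_k(z_{k-1})\big). \tag{7}$$

The affine maps in (7) are computed for $k=T,\dots,1$, starting from $Y_T=q_T$. In the following equations every omitted stage index is $k$, and $1\le i\le n$ unless stated otherwise.

$$U^i(z)=\tilde u^{ii}-(R^{ii})^{-1}B^{i\prime}Y^i(z), \tag{8}$$

$$C^i(z)=B^{i\prime}Y^1(z)+R^{1i}\big(U^i(z)-\tilde u^{1i}\big)\qquad(i\in F), \tag{9}$$

$$N(y,\mu)=-D^{-1}C(y,\hat A\mu),\qquad D=\hat R+(\partial_\mu C)\hat B, \tag{10}$$

$$W^i(y,\mu)=U^i\big(y,\hat A\mu+\hat BN(y,\mu)\big), \tag{11}$$

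$$\Phi(x,\mu)=E^{-1}\Big(Ax+\sum_{j=1}^nB^jW^j(0,\mu)+s\Big),\qquad E=I-\sum_{j=1}^nB^j\partial_yW^j, \tag{12}$$

$$\Psi(x,\mu)=\hat A\mu+\hat BN\big(\Phi(x,\mu),\mu\big), \tag{13}$$

$$P^i(x,\mu)=W^i\big(\Phi(x,\mu),\mu\big), \tag{14}$$

$$Y_{k-1}^i(z)=q_{k-1}^i(z)+A'Y^i\big(\Phi(z),\Psi(z)\big). \tag{15}$$

**Proof.** By Theorem 1 it suffices to show that $\mathcal L$ has exactly one stationary point and that this point satisfies (7). We eliminate $v_T,\dots,v_1$ in turn by Lemma 2. The claim is that, after $v_T,\dots,v_{k+1}$ have been eliminated, the remaining function is

$$\mathcal L_k(v_1,\dots,v_k)=\sum_{t=1}^k\big(c_{t-1}(z_{t-1})+r_t(v_t)\big)+V_k(z_k),$$

where $V_k$ is quadratic and $\nabla V_k=Y_k$.

**Basis.** For $k=T$ take $V_T=c_T$.

**Inductive step.** Let $z=(x,\mu)$ be an arbitrary state before stage $k$, and write $v=(u,\nu)$ for the control at that stage. The next state is $z^+=(y,\hat A\mu+\hat B\nu)$, where

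$$y=Ax+\sum_{j=1}^nB^ju^j+s. \tag{16}$$

The variable $v_k$ enters $\mathcal L_k$ only through the summand $f(z_{k-1},v_k)$, where

$$f(z,v)=c_{k-1}(z)+r_k(v)+V_k(z^+).$$

Its derivatives with respect to $v$ are

$$\begin{aligned}
\nabla_{u^1}f&=R^{11}(u^1-\tilde u^{11})+B^{1\prime}Y^1(z^+),\\
\nabla_{\nu^i}f&=R^{ii}(u^i-\tilde u^{ii})+B^{i\prime}Y^i(z^+)&&(i\in F),\\
\nabla_{u^i}f&=R^{ii}\nu^i+R^{1i}(u^i-\tilde u^{1i})+B^{i\prime}Y^1(z^+)&&(i\in F).
\end{aligned}$$

By (8) and (9), they all vanish if and only if

$$\hat R\nu+C(z^+)=0\qquad\text{and}\qquad u=U(z^+). \tag{17}$$

Regard (16) and (17) as a system for $(\nu,u,y)$ and solve it by three equivalent rewritings.

1. The first equation of (17) reads $D\nu+C(y,\hat A\mu)=0$, that is, $\nu=N(y,\mu)$.
2. Given this, the second equation of (17) reads $u=W(y,\mu)$.
3. Given both, (16) reads $y=\Phi(z)$.

Thus $\nabla_vf=0$ holds exactly when

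$$v=\gamma_k(z):=\big(P(z),\,N(\Phi(z),\mu)\big),$$

and then $z^+=(\Phi(z),\Psi(z))$.

Put $V_{k-1}(z)=f(z,\gamma_k(z))$. By Lemma 2 this function is quadratic, and the $i$-th block of its gradient is $q_{k-1}^i(z)+A'Y^i(z^+)$. By (15), this is $Y_{k-1}^i(z)$.

Since $z_{k-1}$ is affine in $w=(v_1,\dots,v_{k-1})$, Lemma 2 also applies to $\mathcal L_k$. It shows that $(w,v_k)$ is stationary for $\mathcal L_k$ if and only if $v_k=\gamma_k(z_{k-1})$ and $w$ is stationary for $\mathcal L_{k-1}$. This completes the step.

At $k=0$ no variables remain. Hence $\mathcal L$ is stationary exactly when $v_k=\gamma_k(z_{k-1})$ for all $k$. Starting from $z_0$, these equations determine one point, and it satisfies (7). ∎

**Remark 1.** To compute the solution, evaluate (8)–(15) in the order shown for $k=T,\dots,1$, and then (7) for $k=1,\dots,T$. Each $Y_k$ is a gradient, so its coefficient matrix is symmetric.

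The next proposition is not needed for the proof. It confirms that the recursion and the invertibility conditions are those of [6].

**Proposition 1.** Name the coefficients of the maps as follows, for $i,j\in F$. In the last row $i=1$ is also allowed.

| Map | Coefficient of the first argument | Coefficient of $\mu^j$ | Constant |
|---|---|---|---|
| $Y_k^1$ | $L_k^x$ | $L_k^{j\mu}+Q_k^j$ | $l_k-Q_k^1\tilde x_k^1$ |
| $Y_k^i$ | $M_k^{ix}$ | $M_k^{ij\mu}$ | $m_k^i-Q_k^i\tilde x_k^i$ |
| $N_k^i$ | $N_{k-1}^{ix}$ | $N_{k-1}^{ij\mu}$ | $n_{k-1}^i$ |
| $W_k^1$ | $W_k^x$ | $W_k^{j\mu}$ | $w_k$ |
| $W_k^i$ | $T_k^{ix}$ | $T_k^{ij\mu}$ | $t_k^i$ |
| $\Phi_k$ | $\Phi_{k-1}^x$ | $\Phi_{k-1}^{j\mu}$ | $\phi_{k-1}$ |
| $\Psi_k^i$ | $\Psi_{k-1}^{ix}$ | $\Psi_{k-1}^{ij\mu}$ | $\psi_{k-1}^i$ |
| $P_k^i$ | $P_k^{ix}$ | $P_k^{ij\mu}$ | $\alpha_k^i$ |

Then (7)–(15) become the equations of Theorem 10 in [6], except that the term $Q^1\tilde x^i$ printed there in the equation for $n^i$ must read $Q^1\tilde x^1$. The hypotheses of that theorem are equivalent to the first two conditions of Theorem 2.

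**Proof.** Omit stage indices and put $\Gamma^i=R^{1i}(R^{ii})^{-1}B^{i\prime}$. The blocks of $D$ are

$$D^{ih}=\delta_{ih}R^{ii}+\big(B^{i\prime}(L^{h\mu}+Q^h)-\Gamma^iM^{ih\mu}\big)B^h\qquad(i,h\in F).$$

The identity $DN(y,\mu)+C(y,\hat A\mu)=0$ has the coefficients

$$\begin{aligned}
&\textstyle\sum_hD^{ih}N^{hx}+B^{i\prime}L^x-\Gamma^iM^{ix}=0,\\
&\textstyle\sum_hD^{ih}N^{hj\mu}+\big(B^{i\prime}(L^{j\mu}+Q^j)-\Gamma^iM^{ij\mu}\big)A=0,\\
&\textstyle\sum_hD^{ih}n^h+B^{i\prime}(l-Q^1\tilde x^1)-\Gamma^i(m^i-Q^i\tilde x^i)+R^{1i}(\tilde u^{ii}-\tilde u^{1i})=0.
\end{aligned}$$

Apart from the misprint, these are the three systems that [6] assumes to be uniquely solvable. That assumption says that the square matrix $D$ is invertible. The other matrix assumed invertible there is $I-B^1W^x-\sum_{j\in F}B^jT^{jx}$, which is $E$.

The coefficients of (11), (12), (13), (14) and (15) are, in that order, the formulas of [6] for $W$ and $T$, for $\Phi$, for $\Psi$, for $P$, and for $L$ and $M$, together with their constant terms. In the formulas for $L$ and $l$, the products $Q^j\Psi^j$ appear expanded by (13). Finally, $Y_T=q_T$ gives the terminal conditions. The values at stage 0 produced by (15) are never used. ∎

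**Remark 2.** The third condition of Theorem 2 is necessary, because a solution minimizes $J^1$ on $\Omega$. Theorem 2 therefore covers every game that satisfies the hypotheses of [6] and has a solution.

The condition does not follow from those hypotheses. Take $T=1$, $n=2$ and scalar data

$$A=B^1=B^2=Q^2=R^{11}=R^{22}=1,\qquad R^{12}=-8,$$

with all other data zero. Then $D=2$ and $E=-2$. The follower replies with $u^2=-u^1/2$, and the leader's cost $-(u^1)^2/2$ has no minimum.

**Remark 3.** The hypotheses of [6] also do not imply the unique reaction that its definitions presuppose, which is why we use Definition 2. Take $T=2$, $n=3$, $p=2$ and scalar controls. Let $A_k=I$ and $R_k^{ii}=1$, let $e_1,e_2$ be the unit vectors, and put

$$B_1^2=B_2^1=e_1,\quad B_1^3=e_2,\quad Q_2^1=I,\quad Q_2^2=\begin{pmatrix}1&2\\2&4\end{pmatrix},\quad Q_2^3=\begin{pmatrix}4&2\\2&1\end{pmatrix},$$

with all other data zero. The matrices

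$$D_2=I,\quad E_2=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad D_1=\begin{pmatrix}3/2&1\\2&2\end{pmatrix},\quad E_1=\begin{pmatrix}1&3\\0&4\end{pmatrix}$$

are invertible. With $\sigma=u_1^2+u_1^3$, the followers' first-stage conditions are $u_2^1+2\sigma=0$ and $2u_2^1+2\sigma=0$. They have no solution if $u_2^1\ne0$, and infinitely many if $u_2^1=0$.

### 3.3 Special case: linear-quadratic games with one follower

For one follower, the same elimination gives a symmetric Riccati recursion that needs no invertibility assumption. Existence and uniqueness in this case are classical; see [1] and [9], and see [11] for another Riccati representation. Put

$$\mathcal A_k=\begin{pmatrix}A_k&0\\0&A_k\end{pmatrix},\qquad \mathcal B_k=\begin{pmatrix}B_k^1&B_k^2&0\\0&0&B_k^2\end{pmatrix},$$

$$\mathcal Q_k=\begin{pmatrix}Q_k^1&Q_k^2\\Q_k^2&0\end{pmatrix},\qquad \mathcal R_k=\begin{pmatrix}R_k^{11}&0&0\\0&R_k^{12}&R_k^{22}\\0&R_k^{22}&0\end{pmatrix},\qquad \mathcal Q_0=0.$$

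**Corollary 1.** Suppose that

- $n=2$, and all $s_k$ and all targets vanish;
- $Q_k^i\ge0$, $R_k^{ii}>0$ and $R_k^{12}\ge0$ for all $i$ and $k$.

Starting from $S_T=\mathcal Q_T$, define

$$\begin{aligned}
H_k&=\mathcal R_k+\mathcal B_k'S_k\mathcal B_k,\qquad K_k=-H_k^{-1}\mathcal B_k'S_k\mathcal A_k,\\
S_{k-1}&=\mathcal Q_{k-1}+\mathcal A_k'S_k(\mathcal A_k+\mathcal B_kK_k).
\end{aligned}$$

Then every $H_k$ is invertible. The unique open-loop Stackelberg solution is the $u$-part of the sequence given by $z_0=(x_0,0)$, $v_k=K_kz_{k-1}$ and $z_k=\mathcal A_kz_{k-1}+\mathcal B_kv_k$.

**Proof.** The Hessian of $J^2$ in $u^2$ is positive definite. Hence $\Omega$ is the graph of an affine function of $u^1$, and the equation $\nabla_{u^2}\mathcal L=0$ determines $\nu$ from $u$. Along this graph $J^1$ is a strictly convex quadratic function of $u^1$. By Theorem 1, $\mathcal L$ has exactly one stationary point. The same holds for the game restricted to stages $k,\dots,T$ and started at $x_{k-1}=0$.

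Suppose that $H_T,\dots,H_{k+1}$ are invertible. At each stage $t>k$, the elimination in the proof of Theorem 2 works with $V_t(z)=\frac12S_t[z]$ and $\gamma_t(z)=K_tz$, because

$$\nabla_vf=H_tv+\mathcal B_t'S_t\mathcal A_tz.$$

It reduces the Lagrangian of the restricted game to $\frac12H_k[v_k]$ and preserves the number of stationary points. So $H_k$ is invertible. By induction all stages of the original game can be eliminated, and Theorem 1 gives the result. ∎

## 4 Conclusion

Under the definiteness and invertibility assumptions of [6], its recursion is the stagewise elimination of variables from the single quadratic function (5). It gives the unique Stackelberg solution exactly when the leader's cost is bounded below on the followers' equilibria. For several followers, we have not addressed how to read off the invertibility of $D_k$ and $E_k$ directly from the data of the game.

## Bibliography

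[1] Başar, T., and Olsder, G. J. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[2] Doležal, J. Stackelberg solution concept for general multistage games. *Kybernetika 14*, 5 (1978).

[3] Freiling, G., Jank, G., and Abou-Kandil, H. Discrete-time Riccati equations in open-loop Nash and Stackelberg games. *European Journal of Control 5* (1999).

[4] Ghosh, S., and Reddy, P. V. Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: An exact OCP–LCS/LCQP reformulation. arXiv:2609.04928, 2026.

[5] Hämäläinen, R. P. Nash and Stackelberg solutions to general linear-quadratic two player difference games. I. Open-loop and feedback strategies. *Kybernetika 14*, 1 (1978), 38–56.

[6] Hungerländer, P. *Discrete-Time Dynamic Noncooperative Game Theory*. Diploma thesis, Alpen-Adria-Universität Klagenfurt, 2008. arXiv:1409.5225.

[7] Hungerländer, P., and Neck, R. An algorithmic equilibrium solution for n-person dynamic Stackelberg difference games with open-loop information pattern. In *Computational Methods in Economic Dynamics*. Springer, 2011.

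[8] Marcet, A., and Marimon, R. Recursive contracts. *Econometrica 87* (2019).

[9] Simaan, M., and Cruz, J. B., Jr. On the Stackelberg strategy in nonzero-sum games. *Journal of Optimization Theory and Applications 11* (1973).

[10] Svensson, L. E. O. Optimization under commitment and discretion, the recursive saddlepoint method, and targeting rules and instrument rules. Lecture notes, version of May 2023.

[11] Xu, J., Zhang, H., and Chai, T. Necessary and sufficient condition for two-player Stackelberg strategy. *IEEE Transactions on Automatic Control 60* (2015).
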